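\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\scshape \mdseries Theorem}[section]
\newtheorem{lemma}[theorem]{\scshape \mdseries Lemma}
\newtheorem{coro}[theorem]{\scshape \mdseries Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{{\it Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\bf Symmetric Toeplitz Compressed Sensing Matrices:\\ the Success Curve and a Construction from Few Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}\ How much randomness can be removed from a measurement matrix before recovery suffers? We prove two results for symmetric Toeplitz matrices. Both hold for every $m$-sparse signal in $\R^n$, with $m$ between a power of $\ln n$ and $n^{1-\gamma}$. First, we determine the probability that $l_1$-minimization succeeds inside its transition window. The window can have width of order $m\sqrt{\ln n}$, and its profile is then a normal distribution function with an explicit variance. Symmetry can widen it by the factor $\sqrt2$. Second, we construct a symmetric Toeplitz matrix and a set of its rows from only $O(\ln^2n\,\ln\ln n)$ random bits, so that $(2+\varepsilon)m\ln(n/m)$ rows recover any given signal with high probability. This is the threshold of a fully Gaussian matrix, including the constant.

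\section{Introduction}

In compressed sensing an $m$-sparse vector $x\in\R^n$ has to be found from $Ax$, where $A$ is a $k\times n$ matrix and $k\ll n$. The usual decoder is
$$\min\|z\|_1\mbox{~~subject to~~}Az=Ax,\eqno(1.1)$$
and we say that $x$ is {\it recovered} if it is the only minimizer. For a matrix with independent and identically distributed (IID) Gaussian entries and $m=o(n)$, the recovery of a given $x$ turns from unlikely to likely at $k=(2+o(1))m\ln(n/m)$ \cite{DT,ALMT}.

Convolution leads to Toeplitz and circulant matrices, which were studied as measurement matrices in \cite{Baj,Rau,Rom}. Partial random circulant matrices have the restricted isometry property (RIP) when $k\ge Cm\ln^2m\ln^2n$ \cite{KMR}. They recover a given signal when $k\ge Cm\ln n$ \cite{JR}. With random rows and $m\le c\sqrt{n/\ln n}$, they recover all signals when $k\ge Cm\ln(en/m)$ \cite{MRW}. These bounds do not locate the transition. Exact asymptotics for structured matrices are known when $k$ and $m$ are proportional to $n$ and the signal is random \cite{DSL,Chen}.

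Huang, Fan and Zhu \cite{HFZ} proposed to save independent entries by using the partial {\it symmetric} Toeplitz matrix
$$A=\frac1{\sqrt k}\left[\begin{array}{ccccc}
\xi_0&\xi_1&\cdots&\xi_{n-2}&\xi_{n-1}\\
\xi_1&\xi_0&\cdots&\xi_{n-3}&\xi_{n-2}\\
\vdots&\vdots&\ddots&&\vdots\\
\xi_{k-1}&\xi_{k-2}&\cdots&\cdots&\xi_{n-k}
\end{array}\right],\eqno(1.2)$$
or any other $k$ rows of the square matrix. They proved RIP for $k\ge Cm^3\ln(n/m)$ and saw no loss in experiments. This raises two questions. Is the saving really free? And how far can the randomness be reduced without moving the threshold?

We answer the first question in Theorem 2.6. Up to a margin of order $\ln\ln n$, the signal $x$ is recovered exactly when
$$\Lambda:=\frac{k\,\|A\,\mathrm{sign}(x)\|_2^2}{2m^2}\quad\mbox{exceeds}\quad\ln(n/m).\eqno(1.3)$$
This holds for Toeplitz, symmetric Toeplitz, Hankel and circulant matrices, for any set of rows, and for any symmetric subgaussian entries. It gives the success curve. For example, let $x$ be positive on an interval of length $m$ centred at $k/2$, and let $k=2m(\ln(n/m)+t\sqrt{\ln(n/m)})$ with $t>0$. The probability of recovery tends to
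$$1\ \ \mbox{(IID)},\qquad \Phi\big(t\sqrt{3/2}\big)\ \ \mbox{(Toeplitz)},\qquad \Phi\big(t\sqrt{3/4}\big)\ \ \mbox{(matrix (1.2))},\eqno(1.4)$$
where $\Phi$ is the normal distribution function. So the saving is free to first order, but not to second order.

For the second question, Theorem 2.10 reaches the Gaussian threshold with rows of a symmetric Toeplitz matrix built from $O(\ln^2n\,\ln\ln n)$ bits. The closest earlier result that we know for an arbitrary given signal is that of Clum and Mixon \cite{CM}. For each $\delta>0$ they obtain a partial Fourier matrix with $m\,\mathrm{polylog}\,n$ rows and entropy $m^\delta\,\mathrm{polylog}\,n$.

\section{Main Result}

For the first theorem we use a truncated Neumann series, as in \cite{CRT}, to obtain an approximate dual certificate. A discrete form of Stein's identity gives the converse. For the second theorem we average the golfing scheme of Gross \cite{Gro,CP} over the orderings of the rows.

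Throughout, $\gamma\in(0,1)$ is fixed, $K$ is a large absolute constant, $n\to\infty$, and
$$\lambda=\ln n,\qquad \ell=\ln(n/m),\qquad \lambda^K\le m\le n^{1-\gamma}.\eqno(2.1)$$
The signal $x$ has support $S$ with $|S|=m$, and $\sigma=\mathrm{sign}(x)$. We identify $\R^S$ with a subspace of $\R^n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Constants $C,c>0$ may depend on the fixed parameters. {\it With high probability} (whp) means with probability $1-o(1)$, and $O_P,o_P$ denote orders in probability. All estimates are uniform in $x$.

\subsection{The Success Curve}

A {\it $b$-pattern} assigns a symbol $\pi(i,j)$ to each cell of a $k\times n$ array so that
\begin{itemize}
\item each symbol occurs at most $b$ times in any row and in any column;
\item two distinct rows, or two distinct columns, agree in at most $b$ positions.
\end{itemize}
The first condition is familiar from patterned random matrices \cite{BS}. The maps $i-j$, $i+j$, $(i-j)\bmod n$, $|i-j|$ and $(i,j)$ are $2$-patterns on any set of rows.

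Fix $b$ and let $A=k^{-1/2}(\xi_{\pi(i,j)})$. The $\xi_r$ are IID and symmetric, with variance one and $\E\xi_r^{2p}\le\kappa^{2p}(2p-1)!!$ for all $p$ and a fixed $\kappa$. This covers the three distributions in \cite{HFZ}. Put $L=k/m$ and assume $\ell\le L\le3\ell$, a range which contains the whole transition. Truncating and rescaling changes probabilities and $\Lambda$ by $o(1)$, so we may assume $|\xi_r|\le\lambda$.

Let $P_j$ be the $0/1$ matrix with $P_j\xi=(\xi_{\pi(i,j)})_{i\le k}$, and let $M_z=k^{-1/2}\sum_jz_jP_j$. Then $Az=M_z\xi$ and
$$\|P_j\|^2\le b,\qquad \|M_z\|^2\le b\|z\|_1^2/k,\qquad \big|\|M_z\|_F^2-\|z\|^2\big|\le b\|z\|_1^2/k.\eqno(2.2)$$
Write $X=A_S$, $G=X^TX$ and $H=A^TA-I$. Let $I_S$ be the projection onto $\R^S$. For $w\in\R^k$ define the matrix $\widetilde X(w)$ by $\widetilde X(w)z=M_z^Tw$ for $z\in\R^S$.

\begin{lemma}
(a) For fixed $s,q\ge1$ and every $j$, $\ \E\big[((HI_S)^s\sigma)_j^{2q}\big]\le CL^{-sq}$.

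(b) Let $g$ be a standard Gaussian vector. For $p\le100\lambda$, the $L^p$ norms of $\|X\|$ and $\|\widetilde X(g)\|$ are at most a constant $K_0\ge1$.
\end{lemma}

\pf A {\it chain} with root $j_0$ is a sequence $j_0,i_1,j_1,\ldots,i_s,j_s$ with $j_1,\ldots,j_s\in S$. Its $t$-th {\it link} consists of the entry cell $(i_t,j_{t-1})$ and the exit cell $(i_t,j_t)$. Consider chains with given roots and $p$ links in all, and fix a pairing of the $2p$ cells. The links and pairs form cycles, say $e$ of them. We claim that the number of choices in which paired cells have equal symbols is at most
$$b^pk^em^{p-e}.\eqno(2.3)$$

Go through the links in order. If a link is not the last of its cycle, choose its exit column in $m$ ways. If it is the last, choose its row in $k$ ways and go round the cycle from its entry cell. Each earlier link is reached at a cell with known column and symbol, so its row has at most $b$ values. We end at the exit cell of the last link. Its row and symbol are known, so its column has at most $b$ values. This proves (2.3).

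(a) The moment is $k^{-p}$ times a signed sum over $2q$ chains with root $j$, where $p=2qs$. Each link contributes the product of its two variables, minus $1$ if its two columns coincide. The expectation of a term is bounded. It vanishes if some symbol occurs an odd number of times, or if a link with equal columns has a symbol which occurs nowhere else.

In any other term, list the $2a$ occurrences of each symbol in order, and pair the $t$-th with the $(t+a)$-th. A link which is paired with itself then has distinct columns, so it has at most $bm$ choices. Hence (2.3) holds with $e$ counting only the cycles of length at least two. Then $e\le p/2$, and $k^{-p}k^em^{p-e}\le L^{-p/2}$.

(b) The sum of $L^e$ over all pairings is $L(L+2)\cdots(L+2p-2)$. Comparison with Gaussian moments, Wick's formula and (2.3) give
$$\E\tr G^p\le m(\kappa^2b)^p(1+2p/L)^p.$$
For $\widetilde X(g)$, the two cells of a link share a symbol and paired cells share a row. The same count applies, with the entry cell of each last link chosen in $k$ ways. Take $p=\lceil50\lambda\rceil$ and use $L\ge\gamma\lambda$.\eop

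Near the threshold, $L$ may be only a small multiple of $\ln m$. These moment bounds then do not give $\|G-I\|<1$. We instead remove the small singular values of $X$ in several rounds.

\begin{lemma}
Let $X$ be any $k\times m$ matrix formed as above from a $b$-pattern, with $\lambda^K\le k\le n$ and $L=k/m\ge\gamma\lambda$. Then whp $s_{\min}(X)\ge c$.
\end{lemma}

\pf The proof of Lemma 2.1(b) applies under these hypotheses, also to Gaussian entries. First let $X=\sum_rg_rB_r$ be Gaussian, and put $\Gamma(U)=\sum_rB_r^TUB_r$. The pattern conditions give
$$\|\Gamma(I)-I\|\le b/L,\qquad \Big\|\sum_rB_rB_r^T\Big\|\le b/L,\qquad\|B_r\|\le b/\sqrt k.$$
If $W$ has columns $w_l$, then $z^T\Gamma(WW^T)z=\sum_l\|\widetilde X(w_l)z\|^2$. If $U$ is a fixed symmetric contraction, the columns of $UX$ are Gaussian with covariance at most $(b/k)I$. So Lemma 2.1(b) and Jensen's inequality give
$$\big(\E\|\Gamma(UXX^TU)\|^p\big)^{1/p}\le bK_0^2/L\qquad(p\le50\lambda).\eqno(2.4)$$

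Let $Q$ be a fixed symmetric contraction. We claim that
$$\E\,\#\big\{\mbox{singular values of }Q(X^TUX-\Gamma(U))Q\mbox{ above }\tfrac1{200}\big\}\le n^{-c}\operatorname{rank}Q.\eqno(2.5)$$
By Gaussian decoupling, the $p$-th Schatten moment of this matrix is at most that of $2QX^TUX'Q$, where $X'$ is an independent copy. Given $X$, the matrix $QX^TUX'Q$ is a Gaussian series. Its two variance parameters are at most $b\|X\|^2/L$ and $\|\Gamma(UXX^TU)\|$. The noncommutative Khintchine inequality and (2.4) bound the moment by $(Cp/L)^{p/2}\operatorname{rank}Q$. Taking $p$ to be a small multiple of $\lambda$ proves (2.5).

Write $X=\sum_{t=0}^R\eta_tX_t$ with independent copies $X_t$, where $\sum\eta_t^2=1$ and $\eta_t=\eta_{t-1}/(200K_0)$. The constant $R$ is chosen below. Let $W_t$ be the partial sums, and let $r_t$ count the singular values of $W_t$ below $\eta_t/2$. Put $W_{-1}=0$ and $r_{-1}=m$. Condition on $W=W_{t-1}$, and set
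$$D=(W^TW+\eta_t^2I)^{-1/2},\qquad Y=WD,\qquad \eta_tD=Q_1+Q_2.$$
Here $Q_1$ is the part of $\eta_tD$ on the $r_{t-1}$ small singular directions, so $\|Q_2\|\le1/(100K_0)$. We have $W_tD=(Y+X_tQ_1)+X_tQ_2$. The Gram matrix of $Y+X_tQ_1$ is
$$I-Q_2^2+Q_1(X_t^TX_t-I)Q_1+Y^TX_tQ_1+Q_1X_t^TY.$$

Outside an event of probability $2n^{-10}$, Lemma 2.1(b) and (2.4) give $\|X_tQ_2\|\le0.03$ and
$$\|\Gamma(YY^T)\|\le\eta_t^{-2}\|\Gamma(WW^T)\|\le1/200.$$
Apply (2.5) with $U=I$ and with $U=YY^T$. Each of the last three terms of the Gram matrix has on average at most $n^{-c}r_{t-1}$ singular values above $1/10$. Apart from that many, the singular values of $W_tD$ exceed $1/2$. Since $D^{-1}\succeq\eta_tI$, we obtain
$$\E r_t\le3n^{-c}\,\E r_{t-1}+2n^{-9}.$$
For a large constant $R$ it follows that $\Pr(s_{\min}(X)<\eta_R/2)\le n^{-8}$.

For general entries we use the universality of resolvent moments \cite[Theorem 6.8]{BvH}. Let $\mathcal H$ be a fixed symmetric matrix plus a sum of independent centred symmetric matrices of norm at most $\rho$. Let $V=\|\E(\mathcal H-\E\mathcal H)^2\|$, and let $\overline{\tr}$ be the normalized trace. The theorem states that replacing $\mathcal H$ by the Gaussian matrix with the same mean and covariance changes $(\E\,\overline{\tr}(\mathcal H^2+\delta^2I)^{-p})^{1/2p}$ by at most $C(\rho Vp^2+\rho^3p^3)/\delta^4$.

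Take $\mathcal H=\left[\begin{smallmatrix}I&X\\X^T&0\end{smallmatrix}\right]$ and $p=\lceil\lambda\rceil$. Then $\rho\le b\lambda/\sqrt k$ and $V\le2$, so the change is $o(1)$ for fixed $\delta$. The eigenvalues of $\mathcal H$ are $1$ and $(1\pm\sqrt{1+4s^2})/2$, where $s$ runs over the singular values of $X$. In the Gaussian case they all have modulus at least a constant $10\delta$, except with probability $n^{-8}$. So for general entries the resolvent moment is at most $1/(5\delta)$. By Markov's inequality, an eigenvalue of modulus at most $\delta$ occurs with probability at most $2n(2/25)^p=o(1)$. Hence whp $s_{\min}(X)^2\ge\delta$.\eop

\begin{lemma}
Whp every $z\in\ker A$ satisfies $\|z\|\le\lambda^3\|z_{S^c}\|_1/\sqrt m$.
\end{lemma}

\pf We use \cite[Theorem 3.1]{KMR}. Let $\mathcal M=-\mathcal M$ be a set of matrices with Frobenius radius $d_F$ and with Talagrand functional $\gamma_2$ in the operator norm. Then
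$$\E\sup_{M\in\mathcal M}\big|\|M\xi\|^2-\|M\|_F^2\big|\le C\gamma_2(\gamma_2+d_F).\eqno(2.6)$$

Let $\mathcal K=\{z\in\R^{S^c}:\|z\|\le1,\ \|z\|_1\le\sqrt m\lambda^{-3}\}$ and $a=\lambda^{-3}L^{-1/2}$. The set $\{M_z:z\in\mathcal K\}$ lies in the convex hull of the matrices $\pm aP_j$. By Maurey's sampling argument and the matrix Khintchine inequality, its metric entropy at scale $u$ is at most $Ca^2\lambda^2/u^2$. By a volume comparison it is also at most $n\ln(1+Ca/u)$. Dudley's integral, split at $u=a/n$, gives $\gamma_2\le Ca\lambda^2=o(1)$. So (2.2) and (2.6) show that
$$\sup_{z\in\mathcal K}\big|\|Az\|^2-\|z\|^2\big|=o_P(1).$$

Next we show that $\sup_{\mathcal K}\|X^TAz\|=o_P(1)$. The terms $\xi_r^2$ contribute at most $b\lambda^2\|z\|_1/k$ to each of the $m$ coordinates, hence $o(1)$ to the norm. For the other terms, decoupling \cite[Theorem 2.4]{KMR} lets us replace $X$ by an independent copy $X'$, generated by $\xi'$. Applying (2.6) first in $\xi$ and then in $\xi'$, we get
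$$\E\sup_{\mathcal K}\|X'^TM_z\xi\|^2\le\frac Ck\sum_{l\in S}\E\sup_{\mathcal K}\|M_z^TP_l\xi'\|^2+C\gamma_2^2\,\E\|X'\|^2\le\frac CL+o(1).$$

Now let $0\ne z\in\ker A$ and $z'=z_{S^c}$. By Lemma 2.2, $c\|z_S\|\le\|Az'\|$, so $z'\ne0$. Put $\varrho=\max(\|z'\|,\lambda^3\|z'\|_1/\sqrt m)$, so that $z'/\varrho\in\mathcal K$. Then
$$\|Az'\|^2=-\ip{z_S}{X^TAz'}\le o(\varrho)\|z_S\|.$$
Hence $\|Az'\|$, $\|z_S\|$ and $\|z'\|$ are all $o(\varrho)$. So $\varrho$ equals the second term of the maximum, and $\|z\|\le\varrho$.\eop

Write $f\prec a$ if $|f|\le\lambda^{C'}a$ outside an event of probability $e^{-c\lambda^2}$, with an absolute exponent $C'$. For a polynomial $f$, replace the coefficients by their absolute values, and let $[f]$ be the $L^2$ norm of the result at a standard Gaussian vector. For a vector put $[f]^2=\sum_i[f_i]^2$. Moment comparison and Gaussian hypercontractivity give $\|f(\xi)\|_{L^p}\le(\kappa^2p)^{\deg f/2}[f]$ for even $p$. Thus $f\prec[f]$ when the degree is bounded.

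For $d=1$ or $d=11$, put
$$v=X\sum_{s<d}(I-G)^s\sigma,\qquad Z_j=\ip{P_j\xi}{v}/\|v\|,\qquad \mathcal E=\{m/3\le\|v\|^2\le3m\}.$$
Let $v^{(j)}$ be $v$ with the variables of column $j$ set to zero. Let $R_j$ count the cells of column $j$ whose symbol is repeated in that column. Fix a large absolute integer $B$, and call $j\notin S$ {\it far} if
$$[v-v^{(j)}]^2+\big[\ip{P_j\xi}{v-v^{(j)}}\big]^2+R_j\le k\lambda^{-B}.\eqno(2.7)$$
This condition is deterministic.

\begin{lemma}
All but $Ck\lambda^B$ columns are far. For far $j$ and $0\le t\le3\sqrt\lambda$,
$$\Pr(|Z_j|>t,\ \mathcal E)\le Ce^{-t^2/2}.$$
\end{lemma}

\pf The vector $v$ is a fixed linear combination of the vectors $XG^s\sigma$. The $i$-th coordinate of $XG^s\sigma$ is $k^{-(2s+1)/2}$ times a sum over walks of $2s+1$ cells of $X$. Each walk starts in row $i$ and moves alternately along columns and rows. By Wick's formula, $[\,\cdot\,]^2$ is bounded by counting pairs of walks with a pairing of their cells. Expose the cells one at a time. A cell has at most $k$ choices if its partner is unexposed, and at most $b$ otherwise. Hence $[v_i]\le C$.

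A symbol lies in at most $bk$ columns. So each monomial is deleted for at most $Ck$ values of $j$, and $\sum_j[v-v^{(j)}]^2\le Ck^2$. Also $\sum_jR_j\le bk^2$.

For the middle term of (2.7), both walks receive an extra first cell in column $j$, which joins them. The first walk has an original cell whose symbol occurs in column $j$. Expose that cell first, in at most $k^2$ ways, and work outwards. When we reach column $j$, it has at most $bk$ choices if the partner of the new cell is unexposed, and at most $b$ otherwise. So each of the other $2s+1$ pairs costs at most $Ck$, and the sum over $j$ is again at most $Ck^2$. This proves the first assertion.

Let $j$ be far and $w=P_j^Tv^{(j)}$. This vector is supported on the symbols of column $j$, and it is independent of their variables. We have $\|v^{(j)}\|_\infty\prec1$ and $\|w\|^2\le\|v^{(j)}\|^2+bR_j\|v^{(j)}\|_\infty^2$. For large $B$ and $K$, the following bounds hold on $\mathcal E$ outside probability $e^{-c\lambda^2}$:
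$$\|w\|\le(1+1/\lambda)\|v\|,\qquad \|w\|_\infty\le\frac{\sqrt m}{2\lambda},\qquad \big|\ip{P_j\xi}v-\ip\xi w\big|\le\|v\|/\lambda.$$
Put $\bar w=w/\max(\|w\|,\sqrt m/2)$, and assume $t\ge1$. Then $|Z_j|>t$ forces $|\ip\xi{\bar w}|\ge t':=(t-1/\lambda)/(1+1/\lambda)$, and $t'^2\ge t^2-C$. By symmetry, $\E e^{u\xi_r}\le e^{u^2/2+Cu^4}$ for $|u|\le1$. Given the other variables with $\|\bar w\|_\infty\le1/\lambda$, Chernoff's bound is $2\exp(-t'^2/2+Ct'^4/\lambda^2)\le Ce^{-t^2/2}$.\eop

For the converse we take $d=1$ and $u=v/\|v\|=A\sigma/\|A\sigma\|$. With a large absolute constant $B'$, put
$$\tau^2=2\ell-2B'\ln\lambda,\qquad N=ne^{-\tau^2/2}=m\lambda^{B'},\qquad \omega(z)=\min\big(1,e^{(z^2-\tau^2)/2}\big).$$

\begin{lemma}
Let $\phi\in C^2(\R)$ satisfy $|\phi|+|\phi'|+|\phi''|\le\lambda^2\omega$, with $\phi'=0$ outside $[-\tau,\tau]$. Then whp
$$\Big\|\sum_{j\ {\rm far}}\big(\phi(Z_j)P_j\xi-\phi'(Z_j)u\big)\Big\|\le N\lambda^{-5}.$$
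\end{lemma}

\pf Put $\omega_j=\omega(Z_j)1_{\mathcal E}$. Integrating the tail bound of Lemma 2.4 gives $\sum_{j\ \rm far}\E\omega_j\le C\lambda N$. Let
$$M=M_\sigma/\sqrt m,\quad y=M\xi,\quad \nu=\|y\|^2,\quad U_j=\ip{P_j\xi}y,\quad F_j=\phi(U_j/\sqrt\nu)\chi(\nu).$$
Here $\chi$ is a fixed smooth cutoff, equal to $1$ on $[3/4,5/4]$ and to $0$ outside $[1/2,2]$. By Lemma 2.1(a), whp $\chi(\nu)=1$.

The rows and columns of $M$ have norm at most $C/\sqrt k$, and its entries are at most $b/\sqrt{km}$ in modulus. The gradients
$$\nabla U_j=P_j^Ty+M^TP_j\xi,\qquad\nabla\nu=2M^Ty$$
therefore have norms $\prec1$ and coordinates $\prec k^{-1/2}$. The constants $\partial_r^2U_j$ and $\partial_r^2\nu$ are $O(\sqrt\lambda/k)$, and their squares sum over $r$ to $O(\lambda/k)$. So moving one variable within $[-\lambda,\lambda]$ changes $(U_j,\nu)$ by $\prec k^{-1/2}$. On such a move $F_j$ vanishes if $\mathcal E$ fails. Otherwise $\omega(Z_j)$ changes by a bounded factor, since $\ln\omega$ is $\tau$-Lipschitz and vanishes outside $[-\tau,\tau]$.

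Let $\E_r$ integrate out $\xi_r$, and let $D_r=I-\E_r$. Taylor's formula now gives
$$\sum_r(D_rF_j)^2\prec\omega_j,\qquad \E_r(\xi_rF_j)-\partial_rF_j\prec\omega_j/k.\eqno(2.8)$$
For far $j$, (2.7) gives $\|P_jP_j^Ty-y\|\prec\lambda^{-B/2}$ and $\|P_jM^T\|_F\le C\sqrt L\lambda^{-B/2}$. Hence
$$\|P_j\nabla F_j-\phi'(Z_j)\chi(\nu)u\|\prec\lambda^{-B/2}\omega_j.\eqno(2.9)$$
The exponents hidden in (2.8) and (2.9) do not depend on $B$ or $B'$. All these quantities are bounded by a power of $n$, so the exceptional events are negligible in expectations.

Fix a row $i$ and put $r(j)=\pi(i,j)$. Split
$$\xi_{r(j)}F_j=\E_{r(j)}(\xi_{r(j)}F_j)+Y_j,\qquad Y_j=D_{r(j)}(\xi_{r(j)}F_j).$$
The $D_r$ are commuting orthogonal projections, so $\E Y_jY_{j'}=\E(D_{r(j')}Y_j)(D_{r(j)}Y_{j'})$. Each symbol equals $r(j)$ for at most $b$ columns. Summing over far columns, we obtain
$$\E\Big(\sum_jY_j\Big)^2\le b\sum_{j,r}\E(D_rY_j)^2\le b\lambda^2\sum_j\Big(\E F_j^2+\sum_r\E(D_rF_j)^2\Big)\le\lambda^{C'}N.$$
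Sum this over the $k$ rows, and treat the remaining terms by (2.8) and (2.9). This gives
$$\E\Big\|\sum_{j\ \rm far}\big(F_jP_j\xi-\phi'(Z_j)\chi(\nu)u\big)\Big\|\le\lambda^{C'}\big(\sqrt{kN}+N\lambda^{-B/2}+Nk^{-1/2}\big).$$
The right side is at most $N\lambda^{-6}$ when $B$, $B'$ and $K$ are large. Markov's inequality completes the proof.\eop

\begin{theorem}
Assume (2.1) and $\ell\le k/m\le3\ell$. Let $A$ be generated as above by any $b$-pattern, and let $x$ be any vector with $m$ nonzero entries. Define $\Lambda$ by (1.3). There is an absolute constant $C_*$ such that whp both of the following hold.

(i) If $\Lambda\ge\ln(n/m)+C_*\ln\ln n$, then $x$ is recovered.

(ii) If $\Lambda\le\ln(n/m)-C_*\ln\ln n$, then $x$ is not a minimizer of (1.1).
\end{theorem}

\pf (i) Take $d=11$ and $h=A^Tv$, and let $\nu=\|A\sigma\|^2/m$. By Lemma 2.1(a), $\sigma^T(G-I)^s\sigma/m=O_P(L^{-s/2})$. Expanding in powers of $G-I$ gives
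$$\|v\|^2/m=2-\nu+O_P(1/L)=1/\nu+O_P(1/L).$$
So $\mathcal E$ holds whp. Since $\Lambda=L\nu/2$, we have
$$\frac k{2\|v\|^2}=\Lambda+O_P(1),\qquad h_j=Z_j\|v\|/\sqrt k.\eqno(2.10)$$

We bound the errors of $h$ on three sets of coordinates.
\begin{itemize}
\item On $S$, $\|h_S-\sigma\|^2=\|(I-G)^{11}\sigma\|^2=O_P(mL^{-11})$.
\item For $j\notin S$ we have $h_j=\sum_{s<11}(-1)^s((HI_S)^{s+1}\sigma)_j$. Lemma 2.1(a) gives $\E h_j^21_{\{|h_j|>1/2\}}\le CL^{-B-12}$. The sum over the columns which are not far is $o(m\lambda^{-10})$.
\item By Lemma 2.4, whp every far $j$ has $|Z_j|\le3\sqrt\lambda$, hence $|h_j|\le C$. Only $O_P(m\lambda^{-12})$ of them have $Z_j^2>2\ell+24\ln\lambda$. If $\Lambda\ge\ell+14\ln\lambda$, then (2.10) gives $|h_j|\le1-1/\lambda$ for all the others.
\end{itemize}
So there is a vector $w$ with $w_S=\sigma$, $\|w_{S^c}\|_\infty\le1-1/\lambda$ and $\|w-h\|\le\sqrt m\lambda^{-5}$. For $0\ne z\in\ker A$ we have $\ip hz=0$. Lemma 2.3 then gives
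$$\|x+z\|_1-\|x\|_1\ge\ip{w-h}z+\lambda^{-1}\|z_{S^c}\|_1\ge(\lambda^{-1}-\lambda^{-2})\|z_{S^c}\|_1>0.$$

(ii) Take $d=1$. We apply Lemma 2.5 twice. Let $\chi_1$ be an even smooth cutoff at scale $1/\tau$, equal to $1$ for $|z|\le\tau-1/\tau$ and to $0$ for $|z|\ge\tau$. The function $\phi_1(z)=ze^{(z^2-\tau^2)/2}\chi_1(z)$ satisfies
$$\phi_1'(z)-z\phi_1(z)=e^{(z^2-\tau^2)/2}(\chi_1+z\chi_1')\ge e^{-\tau^2/2}-C\lambda1_{\{|z|>\tau-1/\tau\}}.$$
Take the inner product with $u$ in Lemma 2.5. At least $n/2$ columns are far, so at least $cN/\lambda$ far columns have $|Z_j|>\tau-1/\tau$.

Next let $\phi_2$ be odd, monotone and smooth at scale $1/\tau$, equal to $0$ on $[0,\tau-2/\tau]$ and to $1$ on $[\tau-1/\tau,\infty)$. Let $w$ be the vector $(\phi_2(Z_j))_{j\ \rm far}$ divided by its $l_1$ norm, which is at least $cN/\lambda$. Lemma 2.5 gives
$$\sqrt kAw=\alpha u+e,\qquad e\perp u,\qquad \|e\|\le C\lambda^{-4},\qquad\alpha=\sum_jw_jZ_j\ge\tau-2/\tau.$$

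Apply Lemma 2.2 to the transpose of a fixed set of $\lceil k\lambda\rceil$ columns. On these columns, the least-norm solution of $\sqrt kAw'=-e$ has $\|w'\|_1\le C\|e\|$. Then $z=\sqrt k\|A\sigma\|(w+w')/\alpha$ satisfies $Az=A\sigma$ and
$$\|z\|_1\le(1+C\lambda^{-4})\frac{m\sqrt{2\Lambda}}{\tau-2/\tau}.$$
This is less than $m$ when $\Lambda\le\ell-(B'+1)\ln\lambda$. For small $t>0$, the feasible vector $x-t\sigma+tz$ then has $l_1$ norm at most $\|x\|_1-tm+t\|z\|_1<\|x\|_1$.\eop

Define the autocorrelation of the signs along the pattern, and its normalized energy, by
$$C_{ii'}=\sum_{j,j'\in S}\sigma_j\sigma_{j'}1_{\{\pi(i,j)=\pi(i',j')\}},\qquad s_x^2=\frac1{2m^4}\sum_{i,i'}C_{ii'}^2.\eqno(2.11)$$

\begin{coro}
Under the hypotheses of Theorem 2.6, $s_x=O(\sqrt\ell)$. The probability of recovery tends to $1$ or $0$ when $(k/2m-\ell)/(s_x+\ln\ln n)$ tends to $+\infty$ or $-\infty$, respectively. If $s_x/\ln\ln n\to\infty$, then
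$$\Pr(x\mbox{ is recovered})=\Phi\Big(\frac{k-2m\ln(n/m)}{2m\,s_x}\Big)+o(1).$$
\end{coro}

\pf We have $\Lambda=\xi^TQ\xi$ with $Q=kM_\sigma^TM_\sigma/(2m^2)$, and $s_x^2=2\|Q\|_F^2$. By (2.2), $\|Q\|\le b/2$ and $\tr Q=L/2+O(1)$. Thus $s_x^2=O(\ell)$. The diagonal entries of $Q$ are $O(1/m)$, so the diagonal part of $\Lambda$ has variance $o(1)$. The rest has variance $s_x^2+o(1)$. Chebyshev's inequality and Theorem 2.6 give the second assertion.

A quadratic form with zero diagonal in such variables is asymptotically normal when its operator norm is negligible compared with its standard deviation \cite{dJ}. This gives the last assertion.\eop

\subsection{A Construction from Few Random Bits}

Let $n$ be a power of two, which can be arranged by padding $x$ with zeros. Choose uniform signs $\epsilon_0,\ldots,\epsilon_{n/2}$, put $\epsilon_{-\theta}=\epsilon_\theta$ on $\mathbb Z_n$, and define
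$$a(s)=\frac1{\sqrt n}\sum_{\theta\in\mathbb Z_n}\epsilon_\theta\cos\frac{2\pi\theta s}n,\qquad T=\big(a(|i-j|)\big)_{0\le i,j<n}.\eqno(2.12)$$
Then $T$ is a symmetric Toeplitz matrix with $T^TT=nI$. It is a symmetric form of the random convolution of \cite{Rom}. Orthogonal symmetric Toeplitz matrices were also used in \cite{LGL}.

Fix $\varepsilon\in(0,1)$, and now put $d=\lceil2000/(\varepsilon\gamma)\rceil$, $D=4d+4$ and $R=\lceil2\lambda/d\rceil$. The row set $\Theta$ is the union of the following batches of uniform indices in $\mathbb Z_n$:
\begin{enumerate}
\item one batch of size $k_1=\lceil(2+\varepsilon/2)m\ell\rceil$;
\item $D$ batches of size $\lceil\varepsilon m\ell/(8D)\rceil$;
\item one batch of size $m$;
\item $R$ batches of size $64m$.
\end{enumerate}
The signs and the batches have independent seeds. The signs are $\lceil20\lambda\rceil$-wise independent, and so are the indices within each batch of the first three kinds. The indices within the $t$-th batch of the fourth kind are $dp_t$-wise independent, where $p_t=2\lceil2\lambda/t\rceil$.

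The values of a random polynomial of degree less than $p$ over $\mathbb F_n$ are $p$-wise independent and cost $p\log_2n$ bits. Since $\sum_tp_t=O(\lambda\ln\lambda)$, the construction takes $O(\lambda^2\ln\lambda)$ bits and polynomial time. Also $|\Theta|\le(2+\varepsilon)m\ell$ for large $n$.

Let $u_i$ be the $i$-th row of $T$, let $q_i$ be its restriction to $S$, and put $y_i=\ip{q_i}\sigma$. Write $\E_i$ for the average over $i\in\mathbb Z_n$, so that $\E_iu_iu_i^T=I$.

\begin{lemma}
Whp over the signs, the following hold for all indices.

(a) $|u_{ij}|\le C\sqrt\lambda$, $\ |y_i|\le C\sqrt{m\lambda}$, and $\ \E_iu_{ij}^21_{\{u_{ij}^2>\sqrt\lambda\}}\le\lambda^{-2}$.

(b) $|\ip{q_i}{q_{i'}}-m1_{\{i=i'\}}|\le C\lambda\sqrt m$.

(c) $\E_iu_{ij}^2y_i^2\le(1+o(1))m$ for $j\notin S$.
\end{lemma}

\pf We use even moments of order about $4\lambda$ of polynomials of degree at most four. These agree with the moments for independent signs, to which Bonami's hypercontractive inequality applies. The linear map from the signs to $a$ has norm at most $\sqrt2$, and
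$$\E a(s)a(s')=1_{\{s=s'\}}+1_{\{s=-s'\}}-(1+(-1)^{s+s'})/n.\eqno(2.13)$$
So $u_{ij}$ and $y_i$ have variances at most $2$ and $2m$, which gives the first two bounds in (a). The third quantity does not depend on $j$. Its mean is $O(\lambda^{-5/2})$, by the twelfth moment. The quadratic form in (b) has mean $m1_{\{i=i'\}}+O(1)$ and variance $O(m)$. This proves (a) and (b).

For (c), let $f=\E_iu_{ij}^2y_i^2/m$. For linear forms in signs we have $\E u_{ij}^2y_i^2\le\E u_{ij}^2\,\E y_i^2+2(\E u_{ij}y_i)^2$. By (2.13), $\E u_{ij}^2\le1$ for all but two $i$, and $\E u_{ij}y_i=O(1)$. Since $\E_iy_i^2=m$, it follows that $\E f\le1+o(1)$.

To bound the variance we may take the signs independent. The gradient of $f$ as a function of $a\in\R^n$ has norm at most
$$\frac2{nm}\Big(\|(u_{ij}y_i^2)_i\|+m\|(u_{ij}^2y_i)_i\|\Big)\prec\sqrt{m/n}.$$
Let $\hat\sigma$ be the unnormalized Fourier transform of $\sigma$, and put $\delta_\theta=(1+|\hat\sigma(\theta)|/\sqrt m)/\sqrt n$. Flipping $\epsilon_\theta$ changes each $u_{ij}$ and each $y_i/\sqrt m$ by at most $4\delta_\theta$. So it changes $f$ by a linear term plus a remainder $\prec\delta_\theta^2$. By Parseval's identity, $\sum_\theta\delta_\theta^4\le Cm/n$. The Efron--Stein inequality gives $\operatorname{Var}f\le\lambda^{C'}m/n$. Since $m/n\le n^{-\gamma}$, Bonami's inequality and a union bound prove (c).\eop

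From now on fix $T$ with these properties. We use Bernstein's inequality in moment form \cite{Pin}. Let $Y_i$ be independent centred vectors in a Euclidean space, with $\|Y_i\|\le M$ and $\sum\E\|Y_i\|^2\le V$. Then
$$\Big(\E\Big\|\sum Y_i\Big\|^p\Big)^{1/p}\le C(\sqrt{pV}+pM).\eqno(2.14)$$
For even $p$, $p$-wise independence is enough.

We build a vector $h$ in the span of the chosen rows, and call $\rho=\sigma-h_S$ its {\it residual}. A {\it golfing step} with a batch $J$ adds $|J|^{-1}\sum_{i\in J}u_i\ip{q_i}\rho$ to $h$. The increment has mean zero off $S$. The new residual is $|J|^{-1}\sum_{i\in J}W_i\rho$, where $W_i=I-q_iq_i^T$. By Lemma 2.8(b),
$$\E_iW_i=0,\qquad\|W_i\|\le2m,\qquad\|\E_iW_i^2-mI\|=o(m).\eqno(2.15)$$

Ordinary golfing needs on the order of $m\ln m$ rows to remove the residual, which would spoil the constant. We therefore reuse rows. For each ordered $d$-tuple of distinct positions in a batch, perform $d$ golfing steps with one row each. The {\it averaged step} takes the mean of the results. Its terms are degenerate $U$-statistics, of the kind used to remove bias in \cite{Rob}.

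\begin{lemma}
Let $p\le5\lambda$ be even. Apply the averaged step to a fixed residual $\rho$, with $64m$ indices which are $dp$-wise independent. The new residual $\rho'$ and the increment $\Delta$ of $h$ satisfy
$$\E\|\rho'\|^2\le32^{-d}\|\rho\|^2,\qquad\|\Delta_j\|_{L^p}\le\lambda^{2d}\|\rho\|/\sqrt m\quad(j\notin S).$$
\end{lemma}

\pf We may compute with independent indices, and we label the rows by their positions in the batch. Tuples on different sets of positions give orthogonal terms, because $\E_iW_i=0$. Hence
$$\E\|\rho'\|^2=\frac{1+o(1)}{(64m)^d}\sum_\beta\E\ip{W_1\cdots W_d\rho}{W_{\beta(1)}\cdots W_{\beta(d)}\rho},$$
where $\beta$ runs over the permutations of $\{1,\ldots,d\}$. Take $\|\rho\|=1$. By (2.15), the identity contributes $(1+o(1))m^d$. We show by induction on $d$ that every other $\beta$ contributes $o(m^d)$.

If $\beta(1)=1$, integrate out $W_1^2$ by (2.15) and use the induction hypothesis. If $\beta(1)=s\ne1$, write the term as $\E\ip{W_1w}{W_sw'}$. Here $w$ is independent of row $1$, $w'$ is independent of row $s$, and both have second moment $O(m^{d-1})$. Up to $O(m^{d-1/2})$, the term equals
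$$\E\,\ip{q_1}{q_s}\ip{q_1}w\ip{q_s}{w'}.$$
We have $\E\ip{q_1}w^2=\E\|w\|^2$, and likewise for $w'$. By Lemma 2.8(b) and the Cauchy--Schwarz inequality, the event that the two rows differ contributes $O(\lambda m^{d-1/2})$. The mean of $\ip{q_1}w^2$ restricted to the event that they coincide is at most $(2m/n)\E\|w\|^2$. So that event contributes $O(m^d\sqrt{m/n})$. This proves the first bound.

The increment $\Delta_j$ is the sum over $s\le d$ of the averages of $u_{i_sj}\ip{q_{i_s}}{W_{i_{s-1}}\cdots W_{i_1}\rho}$ over distinct positions. Colour the positions independently with $s$ colours, giving classes $J_1,\ldots,J_s$. The sum over distinct positions is $s^s$ times the mean over colourings of
$$\Big(\sum_{i\in J_s}u_{ij}q_i^T\Big)\Big(\sum_{i\in J_{s-1}}W_i\Big)\cdots\Big(\sum_{i\in J_1}W_i\Big)\rho.$$
For a fixed colouring the factors are independent and centred. By (2.14), each matrix factor multiplies the $L^p$ norm by at most $Cpm$. The leftmost factor multiplies it by at most $Cp\sqrt{\lambda m}$. Dividing by the number of tuples gives $\|\Delta_j\|_{L^p}\le Cp^d\sqrt{\lambda/m}\le\lambda^{2d}/\sqrt m$.\eop

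\begin{theorem}
Fix $\varepsilon,\gamma\in(0,1)$ and assume (2.1). The symmetric Toeplitz matrix $T$ and the row set $\Theta$ are computed in polynomial time from $O(\ln^2n\,\ln\ln n)$ random bits, and
$$|\Theta|\le(2+\varepsilon)\,m\ln(n/m).$$
Every given $m$-sparse $x\in\R^n$ is whp recovered from the rows of $T$ indexed by $\Theta$.
\end{theorem}

\pf If $x$ has fewer than $m$ nonzero entries, enlarge $S$ and extend $\sigma$ by arbitrary signs. It is enough to show that the row space projects onto $\R^S$, and that it contains a vector $h$ with $h_S=\sigma$ and $\|h_{S^c}\|_\infty<1$. We start from $h=0$ and condition at each stage on the earlier batches. In the first three stages, (2.14) is used with $p$ about $4\lambda$, which allows a union bound over all coordinates.

{\it The first batch.} Perform a golfing step. For $j\notin S$, Lemma 2.8 shows that $h_j$ is a centred sum with $V=(1+o(1))m/k_1$ and $M\le C/\sqrt m$. Let $p$ be even and of order $\lambda$, and put $\theta=\sqrt{p/V}$. Then $\theta M=o(1)$. For independent indices,
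$$\E h_j^p\le p!\,\theta^{-p}\,\E\cosh(\theta h_j)\le p!\,\theta^{-p}e^{(1+o(1))\theta^2V/2}=(pV/e)^{p/2}e^{o(p)}.$$
For $p\le20\lambda$ our indices give the same moment.

Fix $\delta>0$ with $(1-\delta)^2(1+\varepsilon/4)>1$, and take $p$ nearest to $(1-\delta)^2/V$. Then $\Pr(|h_j|>1-\delta)\le(m/n)^{1+c}$. Also whp $\|h_{S^c}\|_\infty\le C$. Let $r$ agree with $h$ at the $j\notin S$ where $|h_j|>1-\delta$, and vanish elsewhere. Whp
$$\|r\|_1+\|r\|^2\le mn^{-c},\qquad\|(h-r)_{S^c}\|_\infty\le1-\delta.\eqno(2.16)$$
By (2.15), the residual $\rho_1$ has norm $O_P(\sqrt{m/\lambda})$. For each $i$, $\ip{q_i}{\rho_1}$ is the batch average over $i'$ of $y_i-\ip{q_i}{q_{i'}}y_{i'}$. Here $V\le Cm$ and $M\le C\sqrt{m/\lambda}$, so whp $\max_i|\ip{q_i}{\rho_1}|\le C\sqrt{m\lambda}$.

{\it The next $D$ batches.} Perform a golfing step with each. Every step multiplies the norm of the residual by $O_P(\lambda^{-1/2})$. For the first of them, Lemma 2.8(a) gives
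$$\E_iu_{ij}^2\ip{q_i}{\rho_1}^2\le\sqrt\lambda\|\rho_1\|^2+Cm/\lambda.$$
So its increments off $S$ have $V=O_P(\lambda^{-3/2})$ and $M\le C/\sqrt m$. For the later steps $\|\rho\|=O_P(\sqrt m/\lambda)$. The bounds $|u_{ij}|\le C\sqrt\lambda$ and $\|q_i\|^2\le2m$ then give $V=O_P(\lambda^{-2})$ and $M=O_P(\lambda^{-3/2})$. Thus $h_{S^c}$ changes by $o_P(1)$ in the maximum norm.

{\it The batch of size $m$.} Subtract from $h$ the batch average of $u_i\ip{u_i}r$, whose mean is $r$. In each coordinate $V\le C\lambda\|r\|^2/m$ and $M\le C\lambda\|r\|_1/m$. By (2.16), the average is within $n^{-c}$ of $r$ in every coordinate. Now whp
$$\|h_{S^c}\|_\infty\le1-\delta+o(1),\qquad\|\rho\|\le\sqrt m\,\lambda^{-2d-2}.$$

{\it The last $R$ batches.} Perform an averaged step with each. By Lemma 2.9 and Markov's inequality, whp the residual before the $t$-th step has norm at most $4^{-t}\sqrt m\lambda^{-2d-1}$ for all $t$. Given this bound at step $t$, Lemma 2.9 yields
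$$\Pr(|\Delta_j|>2^{-t}/\lambda)\le2^{-tp_t}\le n^{-2}\qquad(j\notin S).$$
So whp these steps change $h_{S^c}$ by at most $1/\lambda$ in total.

It remains to make the certificate exact. Given their batches, the $R$ averaged steps are linear in the initial residual $\rho$. They add a vector $\mathcal T\rho$ of the row space and leave a residual $\mathcal P\rho$, where $(\mathcal T\rho)_S=(I-\mathcal P)\rho$. Lemma 2.9 with $p=2$ gives
$$\E\|\mathcal P\|_F^2\le m\,32^{-dR}\le n^{-5},\qquad\E\|(I-I_S)\mathcal T\|_F^2\le Cn\lambda^{4d}.$$
So whp $\|\mathcal P\|\le n^{-2}$ and $\|(I-I_S)\mathcal T\|\le n$. In particular $I-\mathcal P$ is invertible, and the row space projects onto $\R^S$. The final residual $\rho_*$ has norm at most $n^{-3/2}$. Adding $\mathcal T(I-\mathcal P)^{-1}\rho_*$ to $h$ makes $h_S=\sigma$ and changes $h_{S^c}$ by $o(1)$.\eop

\section{Applications}

We return to the two applications considered in \cite{Baj,HFZ}.

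\subsection{System Identification}

Suppose that a linear time-invariant system has an $m$-sparse impulse response $x$ of length $n$. Probing it with a palindromic sequence and recording $k$ consecutive outputs gives the matrix (1.2). When $s_x\gg\ln\ln n$, Corollary 2.7 shows that a fixed success probability $1-\delta$ is reached at
$$k=2m\ln(n/m)+2m\,s_x\big(\Phi^{-1}(1-\delta)+o(1)\big).$$
If the sampling times may be chosen, one can instead use the periodic probe (2.12) and record the outputs at the times in $\Theta$. By Theorem 2.10, the probe and the schedule together are specified by $O(\ln^2n\,\ln\ln n)$ bits.

\subsection{Beyond Sparse Signals}

Let $x$ be piecewise constant, and let $\mathcal D$ be the invertible differencing matrix, so that $\mathcal Dx$ is sparse. Measure $x$ with $A\mathcal D$ and minimize $\|\mathcal Dz\|_1$. This is (1.1) for the signal $\mathcal Dx$, so both theorems apply with $m$ equal to the number of its nonzero entries. A monotone ramp of length $m$ between two flat pieces corresponds, up to the initial value, to the block signal of the next section.

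\section{The Experiment Revisited}

The experiment in \cite{HFZ} compares the success rates of Toeplitz and symmetric Toeplitz matrices. We compute the limits of these rates. No simulation is involved.

First let the signs of $x$ be independent and uniform on any support. Then $\E C_{ii'}^2=O(m)$ for $i\ne i'$, and $C_{ii}\le bm$. So $\E s_x^2=O(L^2/m)=o(1)$. For such signals, both transitions lie within $O(m\ln\ln n)$ of $2m\ln(n/m)$. This is consistent with the agreement reported in \cite{HFZ}.

Now let $x$ be positive on an interval of length $m$ with centre $j_0=k/2+O(1)$, and let $k=2m(\ell+t\sqrt\ell)+O(1)$. For an IID matrix $s_x=o(1)$. For the Toeplitz matrix with rows $1,\ldots,k$,
$$C_{ii'}=(m-|i-i'|)_+,\qquad\sum_{i,i'}C_{ii'}^2\sim\tfrac23km^3,\qquad s_x^2\sim\tfrac23\ell.$$
For the matrix (1.2), two symbols also agree when $i+i'=j+j'$. Hence
$$C_{ii'}=(m-|i-i'|)_++(m-|i+i'-2j_0|)_++O(1).$$
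The two bands contribute equally, and their overlap contributes $O(m^4)=o(km^3)$. So $s_x^2\sim\frac43\ell$, and Corollary 2.7 proves (1.4). The limiting probabilities of failure are as follows.

\begin{center}
\begin{tabular}{c|ccc}
$t$&IID&Toeplitz&symmetric Toeplitz\\ \hline
$0.5$&$0$&$0.27$&$0.33$\\
$1$&$0$&$0.11$&$0.19$\\
$2$&$0$&$0.007$&$0.042$
\end{tabular}
\end{center}

The margin in Theorem 2.6 shifts $t$ by $O(\ln\ln n/\sqrt{\ln n})$, so the table is not a prediction for small $n$.

\section{Conclusion}

For Toeplitz-type matrices with independent generators, one quadratic form decides recovery up to $O(m\ln\ln n)$ measurements. Its distribution shows that symmetry leaves the first-order threshold in place but can double the variance of the success curve. The Gaussian threshold can also be reached with $O(\ln^2n\,\ln\ln n)$ random bits.

Both results concern exact recovery of a given signal with $m\le n^{1-\gamma}$. The second uses non-consecutive rows and a real-valued generator, and we have not proved a converse for that ensemble. We do not know whether polylogarithmically many bits suffice, over the whole range (2.1), for the consecutive rows of (1.2) with entries $\pm1$.

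\end{document}
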